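# A short proof of the approximation bounds for homogeneous polynomial optimization with quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** He, Li and Zhang showed that a form of fixed degree $d\ge2$ in $n$ variables can be maximized approximately over a bounded intersection of $m\ge 2$ ellipsoids centered at the origin. Their randomized polynomial-time algorithm has ratio $\Omega(n^{-(d-2)/2}\log^{-(d-1)}m)$, measured relative to the range of the objective when $d$ is even. We give a short, self-contained proof of this theorem and of its multi-linear version. All but two blocks of variables are drawn from normal distributions that do not depend on the objective, and the last two come from a semidefinite relaxation. The analysis consists of two elementary lemmas and the Cauchy–Schwarz inequality, and it lowers the exponent of the logarithm from $d-1$ to $d/2$. A short additional argument lowers it to $1$, at the price of more, but still polynomially many, repetitions. The bounds of He, Li and Zhang for spherical constraints are also recovered, with their exact constants.

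**Keywords** Multi-linear form · Polynomial optimization · Approximation algorithm · Random sampling

**Mathematics Subject Classification** 15A69 · 90C26 · 90C59

## 1 Introduction

Maximizing a homogeneous polynomial under convex quadratic constraints includes the best rank-one approximation of a tensor, as well as the optimization of a form over a box or a symmetric polytope. Even trilinear maximization over spheres is NP-hard [4], so one looks for polynomial-time algorithms with a guaranteed ratio. For a quadratic objective and $m$ co-centered ellipsoids, Nemirovski, Roos and Terlaky [12] obtained the ratio $\Omega(1/\log m)$. The main theorem of He, Li and Zhang [4, Theorems 6–8] extends this to every fixed degree; see also their monograph [11].

The proof in [4] is recursive. It merges two blocks of variables into a matrix, imposes the Kronecker products of their constraints, solves the resulting problem of lower degree, and rounds the matrix back to two vectors. The base case is the theorem of [12]. The rounding step needs three more results:

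- the exact value of an auxiliary semidefinite program (SDP), found by duality;
- a lower bound of He et al. [5] on the probability that an indefinite quadratic form in normal variables reaches its mean;
- a tail bound of So, Ye and Zhang [14].

Other methods are available for particular constraint sets. Khot and Naor [9] treated trilinear forms on the cube by sampling one block and optimizing over the other two. He, Jiang, Li and Zhang [3] developed such sampling in higher degree, notably on spheres and cubes, and Hou and So [6] did so on $L_p$-balls with $p\ge2$. On the sphere, So [13] obtained the ratio $\Omega((\log n/n)^{(d-2)/2})$ deterministically, and He, Hu, Jiang and Li [2] reached it with explicit coverings. Jeronimo, Wu and Xu [7] recently gave a short analysis of sum-of-squares relaxations on the sphere. Yang, Yang and Qi [15] studied constrained trilinear and biquadratic problems through diameters of convex bodies. For arbitrary degree and arbitrary co-centered ellipsoids, we know of no proof other than that of [4].

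Our proof uses neither the recursion nor any of the four results on which it rests. The plan of sampling all but two blocks is taken from [9,3,6]. The covariance for sampling comes from the classical maximal-determinant argument of John [8] and Kiefer and Wolfowitz [10]. The auxiliary SDP in [4, Lemma 2] produces a covariance with the same key property, but there the sample is correlated with a solution of the lifted problem.

The simplification comes from two observations. First, independent samples suffice, so nothing has to be lifted. Second, a success probability that is inverse polynomial is enough, and such a bound follows directly from Cauchy–Schwarz.

## 2 Models, notation, and summary of results

Throughout, $d\ge2$ is fixed, and constants in $\Omega(\cdot)$ and $O(\cdot)$ may depend on $d$, as in [4]. Let $F$ be a multi-linear form on $\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_d}$, where $n_1\le\cdots\le n_d$. Let $f$ be a homogeneous polynomial of degree $d$ on $\mathbb R^n$. Each such $f$ equals $F(x,\ldots,x)$ for a unique symmetric $F$. Zero objectives are trivial and will be excluded. We keep the labels of [4] for the four models:

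$$
\begin{array}{lll}
(A^1_{\max}) & \max F(x^1,\ldots,x^d) & \text{s.t. } \|x^k\|=1,\quad 1\le k\le d;\\[2pt]
(A^2_{\max}) & \max f(x) & \text{s.t. } \|x\|=1;\\[2pt]
(B^1_{\max}) & \max F(x^1,\ldots,x^d) & \text{s.t. } (x^k)^{\mathrm T}Q^k_ix^k\le1,\quad 1\le k\le d,\ 1\le i\le m_k;\\[2pt]
(B^2_{\max}) & \max f(x) & \text{s.t. } x^{\mathrm T}Q_ix\le1,\quad 1\le i\le m.
\end{array}
$$

Here $\|\cdot\|$ is the Euclidean norm. As in [4], the constraint matrices of each block are positive semidefinite and have a positive definite sum. In $(B^1_{\max})$, $m$ denotes an upper bound on all the $m_k$, for instance their maximum. Put

$$
N=n_1n_2\cdots n_{d-2},\qquad L=2\max\{2,\lceil\log_2m\rceil\},
$$

with $N=1$ when $d=2$. Thus $L$ has the order of $\log m$ for $m\ge2$.

Let $f_{\max}$ and $f_{\min}$ be the extreme values of the objective on the feasible set. A feasible point $x$ has *ratio* $\tau$ if $f(x)\ge\tau f_{\max}$. It has *relative ratio* $\tau$ if

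$$
f(x)-f_{\min}\ge\tau(f_{\max}-f_{\min}).
$$

A randomized algorithm must reach its ratio with probability at least $1-\delta$, in time polynomial in the input size and $\log(1/\delta)$. If one run succeeds with probability at least $q$, the best of $\lceil q^{-1}\ln(1/\delta)\rceil$ independent runs succeeds with probability at least $1-\delta$. It therefore suffices to bound $1/q$ by a polynomial.

As in [4], we treat eigenvalue computations and normal sampling as polynomial-time operations. We also use the ellipsoid method [1]. It maximizes an efficiently computable concave Lipschitz function, to additive error $\epsilon$, over a convex body with an efficient separation oracle and known inner and outer balls. Its running time is polynomial in the size of the data and $\log(1/\epsilon)$. No other result is quoted.

**Table 1** The approximation ratios. For $(A^2_{\max})$ and $(B^2_{\max})$ they are relative when $d$ is even.

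| Section | Model | Ratio in [4] | Ratio proved here |
|---|---|---|---|
| 3.1 | $(A^1_{\max})$ | $N^{-1/2}$ | the same |
| 3.2 | $(A^2_{\max})$ | $d!\,d^{-d}n^{-(d-2)/2}$ | the same |
| 4.1 | $(B^1_{\max})$ | $\Omega(N^{-1/2}L^{-(d-1)})$ | $\Omega(N^{-1/2}L^{-d/2})$ |
| 4.2 | $(B^2_{\max})$ | $\Omega(d!\,d^{-d}n^{-(d-2)/2}L^{-(d-1)})$ | $\Omega(d!\,d^{-d}n^{-(d-2)/2}L^{-d/2})$ |

The proof of the main theorem consists of Sect. 4 and Lemma 1. The rest of Sect. 3 uses known ideas and is included so that all four bounds are covered. Section 5 replaces $L^{-d/2}$ by $L^{-1}$.

## 3 Optimization with spherical constraints

### 3.1 Multi-linear forms with spherical constraints

The spherical case shows the plan in its simplest form: choose the first $d-2$ arguments from a list that does not depend on $F$, and optimize the last two. The following is the covering argument of [2], applied to the coordinate vectors.

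**Theorem 1** *A solution of $(A^1_{\max})$ with ratio $N^{-1/2}$ can be found in deterministic polynomial time.*

*Proof* For any $a\in\mathbb R^n$ and any unit vector $x$, some coordinate vector $e_i$ satisfies
$$|a^{\mathrm T}e_i|\ge\|a\|/\sqrt n\ge|a^{\mathrm T}x|/\sqrt n.$$
Start from an optimal solution and replace its first $d-2$ blocks by coordinate vectors, one at a time. The $k$-th replacement divides $|F|$ by at most $\sqrt{n_k}$. Hence one of the $N$ matrices $F(e_{i_1},\ldots,e_{i_{d-2}},\cdot,\cdot)$ has spectral norm at least $N^{-1/2}$ times the optimal value. Compute a leading singular pair of each matrix and keep the best. □

### 3.2 Homogeneous polynomials with a spherical constraint

We pass from multi-linear forms to polynomials by the classical polarization formula, as is done in [4] and [6, Theorem 2].

**Lemma 1** *Let $K=-K$ be compact and convex, and let $F$ be the symmetric form of $f$. Suppose that $x^1,\ldots,x^d\in K$ satisfy $F(x^1,\ldots,x^d)\ge\tau\max_K|f|$, with $\tau>0$. Let $z$ maximize $f$ among the $2^d$ points*

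$$
z_\varepsilon=\frac1d\sum_{k=1}^d\varepsilon_kx^k\in K,\qquad\varepsilon\in\{-1,1\}^d.
$$

*Then $z$ has relative ratio $d!\,d^{-d}\tau$ on $K$. If $d$ is odd, it also has ratio $d!\,d^{-d}\tau$.*

*Proof* Take $\varepsilon$ uniformly at random and expand $f(z_\varepsilon)$ by multi-linearity. The mean of $\varepsilon_1\cdots\varepsilon_d\,\varepsilon_{k_1}\cdots\varepsilon_{k_d}$ is $1$ if $(k_1,\ldots,k_d)$ is a permutation of $(1,\ldots,d)$, and $0$ otherwise. Since $\varepsilon_1\cdots\varepsilon_d$ takes each sign with probability $1/2$,

$$
d!\,d^{-d}F(x^1,\ldots,x^d)=\mathsf E[\varepsilon_1\cdots\varepsilon_d\,f(z_\varepsilon)]
\le\tfrac12\Big(f(z)-\min_\varepsilon f(z_\varepsilon)\Big).
$$

The first claim follows from $\min_\varepsilon f(z_\varepsilon)\ge f_{\min}$ and $2\max_K|f|\ge f_{\max}-f_{\min}$. For odd $d$ we have $f(z_{-\varepsilon})=-f(z_\varepsilon)$, so the right-hand side equals $f(z)$. □

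Because $\pm f(x)=F(\pm x,x,\ldots,x)$, we have $\max_{K^d}F\ge\max_K|f|$. Thus any solution with ratio $\tau$ for $F$ on $K^d$ satisfies the hypothesis of Lemma 1.

**Theorem 2** *Let $\sigma=d!\,d^{-d}n^{-(d-2)/2}$. In deterministic polynomial time one can find a solution of $(A^2_{\max})$ with ratio $\sigma$ if $d$ is odd, and with relative ratio $\sigma$ if $d$ is even.*

*Proof* A multi-linear form has the same maximum over unit balls as over unit spheres, so Theorem 1 and Lemma 1 apply to the unit ball. For odd $d$ they give a point $z$ of the ball with $f(z)\ge\sigma f_{\max}>0$. Output $z/\|z\|$, whose value is no smaller.

For even $d$, shift the objective as in [4] to $h(x)=f(x)-f(e_1)\|x\|^d$. If $h=0$, every feasible point is optimal. Otherwise we obtain a point $z$ with relative ratio $\sigma$ for $h$ on the ball. Since $h$ is homogeneous and $h(e_1)=0$, its extreme values on the ball and on the sphere coincide.

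Output $z/\|z\|$ if $h(z)>0$, and $e_1$ otherwise. In both cases the output has $h$-value at least $h(z)$. Finally, $f-h$ is constant on the sphere, so the relative ratios for $f$ and $h$ agree. □

## 4 Optimization with quadratic constraints

### 4.1 Multi-linear forms with quadratic constraints

Consider first a single block in $\mathbb R^n$, with at most $m$ matrices $Q_i\succeq0$ whose sum is positive definite. Define

$$
\|x\|_K=\max_i\sqrt{x^{\mathrm T}Q_ix},\qquad K=\{x:\|x\|_K\le1\},\qquad
S=\{U\succeq0:\operatorname{tr}(Q_iU)\le1\ \text{for all }i\}.
$$

Then $\|\cdot\|_K$ is a norm. The set $S$ is convex and compact. It contains a positive multiple of the identity, and it contains $xx^{\mathrm T}$ for every $x\in K$.

The first lemma is the usual moment bound for a maximum. It says that every covariance in $S$ gives nearly feasible samples.

**Lemma 2** *If $U\in S$ and $\xi\sim\mathcal N(0,U)$, then $\mathsf E\|\xi\|_K^2\le L$ and $\mathsf E\|\xi\|_K^4\le L^2$.*

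*Proof* Let $p=L/2$, an integer with $p\ge2$ and $2^p\ge m$. Diagonalizing $U^{1/2}Q_iU^{1/2}$ shows that $\xi^{\mathrm T}Q_i\xi$ is distributed as $\sum_j\lambda_jg_j^2$, where the $g_j$ are standard normal, $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. By convexity and the arithmetic–geometric mean inequality,

$$
\mathsf E(\xi^{\mathrm T}Q_i\xi)^p\le\mathsf Eg_1^{2p}=1\cdot3\cdots(2p-1)\le p^p.
$$

Summing over $i$ gives $\mathsf E\|\xi\|_K^{2p}\le mp^p\le L^p$. Both claims follow by Jensen's inequality. □

The second lemma is the maximal-determinant argument of [8,10]. It gives one covariance in $S$ that is large in every direction.

**Lemma 3** *If $U\in S$ and $\det U\ge\frac12\max_{V\in S}\det V$, then $xx^{\mathrm T}\preceq5n\,U$ for all $x\in K$.*

*Proof* The matrix $U$ is invertible, and $(nU+xx^{\mathrm T})/(n+1)$ belongs to $S$. Therefore

$$
2\det U\ge\det\frac{nU+xx^{\mathrm T}}{n+1}
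=\Big(\frac n{n+1}\Big)^n\Big(1+\frac{x^{\mathrm T}U^{-1}x}{n}\Big)\det U.
$$

Since $(1+1/n)^n\le e$, we get $x^{\mathrm T}U^{-1}x\le(2e-1)n\le5n$. For every vector $a$, it follows that
$$(a^{\mathrm T}x)^2\le(a^{\mathrm T}Ua)(x^{\mathrm T}U^{-1}x)\le5n\,a^{\mathrm T}Ua.\qquad\square$$

Now write $K_k$ and $S_k$ for the sets belonging to the $k$-th block of $(B^1_{\max})$.

**Algorithm 1**

- *Input: the form $F$ and the matrices $Q_i^k$.*
- *For $k=1,\ldots,d-2$, find $U_k\in S_k$ with at least half the maximal determinant, and draw $\xi^k\sim\mathcal N(0,U_k)$ independently.*
- *Form the matrix $A=F(\xi^1,\ldots,\xi^{d-2},\cdot,\cdot)$. Find a feasible $\Gamma$ with at least half the optimal value of*
$$
\max\ \operatorname{tr}(A^{\mathrm T}Z)\quad\text{s.t.}\quad
\Gamma=\begin{bmatrix}X&Z\\Z^{\mathrm T}&Y\end{bmatrix}\succeq0,\quad X\in S_{d-1},\quad Y\in S_d,\tag{1}
$$
*and draw $(\xi^{d-1},\xi^d)\sim\mathcal N(0,\Gamma)$.*
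- *Set $\hat x^k=\xi^k/\|\xi^k\|_{K_k}$ for all $k$, with $\hat x^k=0$ if $\xi^k=0$. Change the sign of $\hat x^d$ if the objective value is negative.*
- *Output: the feasible solution $(\hat x^1,\ldots,\hat x^d)$.*

Problem (1) is the standard relaxation of the bilinear problem, as in [12].

**Theorem 3** *Let $\tau=\frac12(8^{d-2}NL^d)^{-1/2}$. One run of Algorithm 1 has ratio $\tau/2$ with probability at least $3\tau^2/4$. Consequently, the ratio $\Omega(N^{-1/2}L^{-d/2})$ can be attained for $(B^1_{\max})$ in randomized polynomial time.*

*Proof* Let $(x^1,\ldots,x^d)$ be an optimal solution, with value $v>0$. Put

$$
\rho=F(\hat x^1,\ldots,\hat x^d)/v\in[0,1],\qquad W=\prod_{k=1}^d\|\xi^k\|_{K_k},
$$

so that $|F(\xi^1,\ldots,\xi^d)|=v\rho W$. We bound $\mathsf E[\rho W]$ from below and $\mathsf EW^2$ from above. Let $\mathsf E'$ denote expectation conditional on $\xi^1,\ldots,\xi^{d-2}$.

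For $k\le d-2$ and any vector $a$, Lemma 3 gives

$$
\mathsf E|a^{\mathrm T}\xi^k|=\sqrt{\tfrac2\pi\,a^{\mathrm T}U_ka}\ \ge\ \frac{|a^{\mathrm T}x^k|}{\sqrt{8n_k}}.\tag{2}
$$

The matrices $ww^{\mathrm T}$ with $w=(x^{d-1},\pm x^d)$ are feasible for (1). Hence

$$
\mathsf E'F(\xi^1,\ldots,\xi^d)=\operatorname{tr}(A^{\mathrm T}Z)\ge\tfrac12\,|F(\xi^1,\ldots,\xi^{d-2},x^{d-1},x^d)|.
$$

Take expectations, and apply (2) to the independent vectors $\xi^1,\ldots,\xi^{d-2}$ one at a time. After division by $v$, this yields

$$
\mathsf E[\rho W]\ge\tfrac12(8^{d-2}N)^{-1/2}.\tag{3}
$$

Conditionally on the first $d-2$ samples, $\xi^{d-1}$ and $\xi^d$ are centered normal vectors with covariances in $S_{d-1}$ and $S_d$. Cauchy–Schwarz and Lemma 2 give
$$\mathsf E'\big[\|\xi^{d-1}\|_{K_{d-1}}^2\|\xi^d\|_{K_d}^2\big]\le L^2.$$
The other $d-2$ factors of $W^2$ are independent, and each has mean at most $L$. Therefore

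$$
\mathsf EW^2\le L^d.\tag{4}
$$

By (3), (4), Cauchy–Schwarz and $\rho\le1$,

$$
\tau^2\le\frac{(\mathsf E[\rho W])^2}{\mathsf EW^2}\le\mathsf E\rho^2\le\frac{\tau^2}4+\operatorname{Prob}\{\rho\ge\tau/2\}.
$$

This is the stated probability bound, and $O(NL^d\log(1/\delta))$ runs suffice. □

We remark that both convex programs meet the requirements of the ellipsoid method. For one block, put $c=1/\operatorname{tr}\sum_iQ_i$. Then $cI\in S$, the point $cI/2$ is interior, and every $U\in S$ satisfies $U\preceq m(\sum_iQ_i)^{-1}$.

Mixing a determinant maximizer with $cI$, with weight $1/(4n)$ on the latter, retains at least $3/4$ of the determinant. It thus suffices to maximize $\ln\det U$ to within $\ln(3/2)$ over $\{U\in S:U\succeq cI/(4n)\}$, where this function is concave and Lipschitz.

For (1), let $c$ be the smaller of the two block constants. Then $\Gamma=cI/2$ is interior. The choice $X=cI$, $Y=cI$, $Z=\pm c\,e_ie_j^{\mathrm T}$ shows that the optimal value is at least $c\max_{i,j}|A_{ij}|$, so an additive error of half this amount is enough. If $A=0$, any feasible $\Gamma$ will do.

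### 4.2 Homogeneous polynomials with quadratic constraints

**Theorem 4** *Let $\sigma=\frac14\,d!\,d^{-d}(8n)^{-(d-2)/2}L^{-d/2}$. In randomized polynomial time one can find a solution of $(B^2_{\max})$ with ratio $\sigma$ if $d$ is odd, and with relative ratio $\sigma$ if $d$ is even.*

*Proof* The feasible set $K$ is compact, convex and symmetric. Apply Theorem 3 to the symmetric form of $f$ on $K^d$, and apply Lemma 1 to the result. □

Since $d/2\le d-1$, Theorems 3 and 4 imply Theorems 5–8 of [4], under the same assumptions.

## 5 A sharper ratio from more repetitions

The logarithmic loss in the first $d-2$ blocks can be removed by waiting for unusually good samples. This follows the large-deviation idea of [9], also used in [3,6]. The algorithm is unchanged, but the number of runs becomes polynomial in $m$ rather than polylogarithmic.

**Theorem 5** *Put*

$$
\gamma_k=\frac15\sqrt{\frac{L+\ln n_k}{n_kL}},\qquad
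\tau^*=\frac1{4L}\prod_{k=1}^{d-2}\gamma_k\ \ge\ \frac1{4\cdot5^{d-2}\sqrt N\,L}.
$$

*In randomized polynomial time one can attain the ratio $\tau^*$ for $(B^1_{\max})$. With all $n_k=n$, one can attain the ratio $d!\,d^{-d}\tau^*$ for $(B^2_{\max})$, in the relative sense when $d$ is even.*

*Proof* Fix $k\le d-2$ and omit this index. We first show that, for $x\in K$ and any $a$ with $a^{\mathrm T}x>0$,

$$
\operatorname{Prob}\{a^{\mathrm T}\hat x\ge\gamma\,a^{\mathrm T}x\}\ge\frac1{28\,ne^L}.\tag{5}
$$

Let $u=x/\sqrt{5n}$. By Lemma 3, $U-uu^{\mathrm T}\in S$. We may therefore write $\xi=\eta+gu$, where $\eta\sim\mathcal N(0,U-uu^{\mathrm T})$ and $g\sim\mathcal N(0,1)$ are independent.

Lemma 2 and Markov's inequality give $\|\eta\|_K\le\sqrt{2L}$ with probability at least $1/2$. By symmetry, this holds together with $a^{\mathrm T}\eta\ge0$ with probability at least $1/4$. For $t=\sqrt{L+\ln n}$, integrating the normal density over $[t,t+1]$ gives

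$$
\operatorname{Prob}\{g\ge t\}\ge\frac{e^{-(t+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-t^2-1}}{\sqrt{2\pi}}\ge\frac1{7ne^L}.
$$

When all these events occur, we have

$$
a^{\mathrm T}\hat x=\frac{a^{\mathrm T}\xi}{\|\xi\|_K}
\ge\frac{g\,a^{\mathrm T}x}{\sqrt{10nL}+g}
\ge\frac{t\,a^{\mathrm T}x}{\sqrt{10nL}+t}
\ge\gamma\,a^{\mathrm T}x,
$$

where the last step uses $t^2\le nL$ and $\sqrt{10}+1\le5$. This proves (5).

Now let $(x^1,\ldots,x^d)$ be optimal, with value $v$. For $k=1,\ldots,d-2$, condition on the earlier samples and apply (5) to the linear form $F(\hat x^1,\ldots,\hat x^{k-1},\cdot,x^{k+1},\ldots,x^d)$ at the point $x^k$. With probability at least $N^{-1}(28e^L)^{-(d-2)}$, every step succeeds and

$$
F(\hat x^1,\ldots,\hat x^{d-2},x^{d-1},x^d)\ge\gamma_1\cdots\gamma_{d-2}\,v.
$$

In that event, $F(\hat x^1,\ldots,\hat x^{d-2},\cdot,\cdot)$ is a positive multiple of $A$, and the rest of the run is a run of Algorithm 1 on this bilinear form. By Theorem 3 with $d=2$, it has ratio $1/(4L)$ with conditional probability at least $3/(16L^2)$.

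Since $e^L\le8^{L/2}\le(4m)^3$, one run has ratio $\tau^*$ with inverse-polynomial probability. This proves the first claim, and Lemma 1 gives the second. □

For bounded $m$, Theorem 5 gives the order $(\log n/n)^{(d-2)/2}$ known for the sphere [13,3]. For general $m$, it loses a single factor $\log m$ in every fixed degree, as in the quadratic case [12]. We do not claim that these ratios are optimal.
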